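# The Price of Accuracy in Zero-Sum Games with Delayed Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global min-max computation assumes that each move is seen before the next one is chosen. We study how many payoff evaluations a randomized algorithm needs to approximate the value of a zero-sum game when moves are seen late. The games have a fixed number of moves and no chance moves, and each player's moves reach the opponent in the order in which they were played.

For every such pattern of delays, with $N$ actions per move and accuracy $\epsilon=N^{-\theta}$, $0<\theta\le 1/2$, we determine the exact exponent of the query complexity. Up to factors $N^{o(1)}$, $H$ rounds of simultaneous moves cost $N^H\epsilon^{-2}$, whereas $2H\ge4$ alternating moves, each seen one move late, cost $N^2\epsilon^{-4}\max(N,\epsilon^{-4})^{H-2}$.

For $\alpha$-Hölder payoffs on $d$-dimensional action sets we prove upper and lower bounds of the same form. They match when $d\ge2\alpha$ and the Hölder constant is $\epsilon^{-\kappa}$ with $\kappa\ge2\alpha/d$. For a fixed Hölder constant and $d\ge4\alpha$, they show that $H$ simultaneous rounds cost $\epsilon^{-Hd/\alpha+o(1)}$ under any common delay.

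## 1 INTRODUCTION

Min-max problems model robust design, adversarial learning and planning against an opponent. Their payoffs are often neither convex-concave nor differentiable, and may be available only through evaluations. Delage, Buffet and Dibangoye [5] treat this situation for $\alpha$-Hölder payoffs. Their algorithm BiDOO nests two global searches, and its worst-case bound is the product of the two search costs. They propose problems with more levels as a direction for further work.

Nesting searches is only correct under perfect information. In pursuit, trading or networked control, news of a move takes time to arrive. Such games have been studied since the 1950s [16]. They require randomized strategies, and they usually have no subgames on which to recurse.

Formally, fix the $k$ moves of a game and the earlier moves that each of them sees. Given evaluation access to a payoff $f:A^k\to[0,1]$, the problem is to estimate the value within $\epsilon$.

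With $|A|=N$, perfect information costs $\Theta(N^k)$ evaluations, even with randomization [15]. One simultaneous round costs $\tilde O(N/\epsilon^2)$ [9]. For general imperfect-information games, $\tilde O(S/\epsilon^2)$ plays suffice, where $S$ counts pairs of an information set and an action [2, 6]. That rate is optimal for learning on the worst tree of a given size, but it does not say what a given pattern of delays costs. Pruning rules [14] and certificate searches [20] can read much less on favorable instances.

These results suggest that accuracy costs a single factor $\epsilon^{-2}$. We show that, with delays, it can cost such a factor at almost every move. We define a combinatorial quantity $\Phi$ and prove that every pattern other than perfect information has complexity
$$\epsilon^{-2}\,\Phi(N,\epsilon^{-2})\,N^{o(1)}\qquad(\epsilon=N^{-\theta},\ 0<\theta\le1/2).$$
For $2H\ge4$ moves, this gives the following comparison, up to factors $N^{o(1)}$.

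| Observation | Evaluations |
|---|---|
| Perfect information | $N^{2H}$ |
| Simultaneous rounds | $N^H\epsilon^{-2}$ |
| Alternating moves, each seen one move late | $N^2\epsilon^{-4}\max(N,\epsilon^{-4})^{H-2}$ |

The lower bound rests on one observation. A hidden mixed move with $M$ actions can encode a table of $M$ numbers, at a payoff scale of about $M^{-1/2}$. At that accuracy, one player can therefore claim the values of $M$ continuations at once, and the other can challenge any of them. The loss of scale does not compound when this device is nested.

Several ingredients are borrowed. The algorithm uses the convex-concave structure of values in beliefs [19], nested stochastic approximation in the style of Lan and Zhou [11], and randomized multilevel Monte Carlo [8, 10, 12], which Syed and Wang [18] applied to nested expectations. Rates whose exponent grows with the number of stages are familiar from scenario trees in stochastic programming [17]. The lower bound uses the randomized Hadamard transform [1], a composition theorem for query complexity [3, 4], and recursive coding in the spirit of proofs of proximity [13].

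Section 2 gives the definitions and tools. Section 3 presents the algorithm, and Section 4 proves it optimal for finite games. Section 5 treats $\alpha$-Hölder games, and Section 6 evaluates the bounds on standard patterns.

## 2 BACKGROUND

*Note:* The number $k$ of moves is fixed, and implied constants may depend on it. For a random variable, $\|\cdot\|_2$ is the root mean square.

### 2.1 Games and solution concepts

**Definition 2.1 (Game with delays).** A *delay pattern* is a set of $k$ moves with a strict partial order $\prec$, partitioned into two chains: the moves $X$ of player min and the moves $Y$ of player max. Move $b$ *sees* move $a$ if $a\prec b$. Two distinct incomparable moves are *blind* to each other, written $a\parallel b$.

A game adds an action set $A$ and a payoff $f:A^k\to[0,1]$, paid by min to max. A strategy draws the action of each of the player's moves by a Borel rule, given the actions of the moves it sees.

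Each player thus remembers their own past and learns the opponent's moves in order. Finite games of this kind have a value, by the minimax theorem and Kuhn's theorem.

**Example 2.2.** Perfect information is the case of a total order, and $k=2$ gives the min-max problem of [5].

In the pattern $\mathsf S(H,D)$, both players move in each of $H$ rounds. A move of round $i$ is seen by the opponent's move of round $j$ when $j>i+D$. Ordinary simultaneous play is $D=0$.

In the pattern $\mathsf L(k)$, the players alternate moves $1,\dots,k$, and $i\prec j$ when $j\ge i+2$.

A *$\delta$-net* is a finite set $A'\subseteq A$ with a Borel rounding map $A\to A'$, such that rounding any set of coordinates changes $f$ by at most $\delta$.

**Lemma 2.3.** *In the game on $A$, each player can guarantee the value of the game on a $\delta$-net $A'$, up to $\delta$.*

*Proof.* Play an optimal strategy for $A'$ and feed it the rounded actions of the opponent. For any pure opposing strategy, these rounded actions are those of a pure strategy on $A'$. Undoing the rounding changes the payoff by at most $\delta$. ∎

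In particular, continuous games on $A=[0,1]^d$ have a value.

**Definition 2.4 (Query complexity).** $Q(N,\epsilon)$ is the least worst-case number of evaluations of $f$ with which a randomized algorithm returns the value within $\epsilon$, with probability at least $2/3$, on all games with $|A|=N$. The quantity $Q_\alpha(C,\epsilon)$ is defined likewise for $A=[0,1]^d$ and payoffs satisfying $|f(z)-f(z')|\le C\|z-z'\|_\infty^\alpha$.

**Definition 2.5 (Schedule).** A *schedule* is a sequence of moves $a_1,a_2,\dots$, each marked *searched* or *sampled*, subject to two rules.

- A searched move $a_i$ sees $a_1,\dots,a_{i-1}$.
- A sampled move $a_i$ has a *challenge move* $u_i\succ a_i$ of the same player and a *claim move* $g_i$ of the opponent. Both see $a_1,\dots,a_{i-1}$, and $g_i$ is blind to both $a_i$ and $u_i$.

These rules make the $a_i$ distinct. Writing $c$ and $t$ for the numbers of searched and sampled moves, set
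$$\Phi(N,M)=\max_{\text{schedules}}N^cM^t .$$

### 2.2 Two standard tools

The Hedge algorithm [7] with step $\delta$ on $K$ actions plays the law $\pi_n\propto\exp(-\delta\sum_{i<n}\ell_i)$. If the losses satisfy $|\ell_n|\le1/\delta$, the usual potential argument with $e^{-z}\le1-z+z^2$ gives, for every law $\pi$,
$$\sum_n\langle\ell_n,\pi_n-\pi\rangle\le\frac{\ln K}{\delta}+\delta\sum_n\langle\ell_n^2,\pi_n\rangle. \tag{1}$$

Let $R(F)$ be the bounded-error randomized query complexity of a partial Boolean function $F$.

**Theorem 2.6 (Chakraborty et al. [4, Theorem 2.1], building on [3]).** *For every $\gamma>0$ there is $\gamma'>0$ with the following property. If a partial function $F$ on $n$ bits has $R(F)\ge\gamma n$, then $R(F\circ F')\ge\gamma'\,n\,R(F')$ for every partial function $F'$.*

The hypothesis holds, with an absolute $\gamma$, for OR. It also holds for *gap majority*, which decides whether $G^2$ bits contain $(G^2+G)/2$ or $(G^2-G)/2$ ones.

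## 3 A MULTILEVEL ALGORITHM FOR GAMES WITH DELAYS

In this section $A$ is finite and $\delta$ ranges over the numbers $\delta_i=2^{-i}$, $i\ge1$. We are given $\delta$-nets $A_\delta$, size bounds $N_\delta\ge\max(2,|A_\delta|)$, and numbers $\beta_\delta\ge1$ such that
$$N_\delta\ \text{ and }\ \delta^2N_\delta\beta_\delta\ \text{ are nonincreasing in }\delta. \tag{2}$$
For an arbitrary finite game, take $A_\delta=A$ and $\beta_\delta=\delta^{-2}$. Let $T=\lceil k\delta^{-2}\ln N_\delta\rceil$. The notation $\tilde O$ hides powers of $\log(N_\delta/\delta)$. Statements written for min have symmetric versions for max.

### 3.1 Positions

Append to each chain a fictitious move, which has no action and sees all real moves. A *position* $(x,y,h,p,q)$ specifies:

- the next moves $x\in X$ and $y\in Y$, the earlier moves of each chain being *committed*;
- the actions $h$ of some committed moves that both $x$ and $y$ see;
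- the laws $p$ and $q$ of the other committed moves of min and max, which are *pending*.

A position is *reduced* if no pending move is seen by both $x$ and $y$. Its value $V$ is that of the game in which the pending actions are drawn from $p\otimes q$ and play resumes at $x$ and $y$, with actions in $A_\delta$. Let $V_A$ be the value with actions in $A$. The proof of Lemma 2.3 gives $|V-V_A|\le\delta$.

**Lemma 3.1.**

*(a) $V$ is convex in $p$ and concave in $q$.*

*(b) If $x$ and $y$ see a pending move, then $V$ is the expected value after drawing its action, adding it to $h$, and conditioning on it.*

*(c) Take consecutive real moves of $X$, starting at $x$, that see no move of $Y$ outside $h$. Let $x'$ be the following move. Then $V(x,y,h,p,q)=\min_{p'}V(x',y,h,p',q)$, where $p'$ ranges over the extensions of $p$ to these moves.*

*Proof.* Min knows her pending actions, so her best-reply payoff against a fixed strategy of max is linear in $p$. The value is the maximum of these linear functions, which gives (a). In (b), all remaining moves see the action, so the game splits according to it. In (c), a strategy of min consists of an extension $p'$ and a strategy for her later moves. ∎

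In a reduced position, group the pending moves of min into *batches*, according to the first move of $Y$ that sees them. By transitivity, the batches are consecutive in $X$.

To *thin* $p$, take the batches in order. For each value of the earlier batches that is still possible, replace the conditional law of the current batch by the empirical law of $T$ independent draws.

**Lemma 3.2.** *The thinned law $\hat p$ satisfies $\mathbb E\hat p=p$ and $\mathbb E\,V(x,y,h,\hat p,q)\le V(x,y,h,p,q)+k\delta$.*

*Proof.* Each replacement is unbiased. We show that replacing one batch $z$ costs at most $\delta$ in expectation. Let min keep a strategy that was optimal before the replacement.

Fix the earlier batches and the pending actions of max. His uncommitted moves that do not see $z$ see no later move of $X$ either. Under a pure strategy they therefore take a fixed tuple of values $\tau$, out of at most $N_\delta^k$.

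Let $U(\tau,z)\in[0,1]$ be the most he can then obtain with his other moves. These moves see $z$, and the law of later batches given $z$ is unchanged. So $U$ is the same before and after the replacement. His best-reply payoff thus increases by at most the average, over what we fixed, of
$$\max_\tau\sum_z(\hat p(z)-p(z))\,U(\tau,z),$$
where $p(z)$ and $\hat p(z)$ denote the conditional laws. By Hoeffding's maximal inequality, this has expectation at most $\sqrt{k\ln N_\delta/(2T)}\le\delta$. ∎

### 3.2 The algorithm

Suppose that $x$ is real and does not see $y$. If $y$ sees $x$, the *block* of $x$ is $\{x\}$. Otherwise it is the longest run of real moves of $X$, starting at $x$, that see the same moves of $Y$ as $x$. We write $x^+$ for the move after the block.

**Algorithm 1.** It consists of four mutually recursive procedures. Only ESTIMATE changes the accuracy $\delta$.

**VALUE** takes a reduced position in which at most one player has pending moves.

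1. If no real move remains, return $f(h)$.
2. If a player has pending moves, make the other player *active*. Otherwise, make active each player whose next move is real and does not see the opponent's next move.
3. Return the number computed by LEARN.

**LEARN** takes a reduced position and its active players.

1. Thin the pending law of each active player. For each tuple $z$ in its support, start a copy of Hedge on the action tuples of that player's block.
2. For $n=1,\dots,T$, commit the active blocks according to the current Hedge laws, obtaining a position with pending laws $p_n,q_n$. For each active player, compute a vector $\ell_n$ by SCAN and feed $\ell_n(z,\cdot)$ to the copy for $z$. Max treats it as a gain.
3. Return $\bar p=\frac1T\sum_np_n$ and the number $\frac1T\sum_n\langle\ell_n,p_n\rangle$. If only max is active, return their counterparts for max.

**SCAN**, written for min, takes a position in which she has pending moves. It returns a vector $\ell$ indexed by the support of $p$.

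1. Draw the pending actions of max that $x$ sees, add them to $h$, and condition $q$ on them.
2. If $y$ sees all pending moves of min, return ESTIMATE.
3. Otherwise, for each possible value $b$ of her pending moves that $y$ sees (the empty tuple if there are none):
   - obtain $\bar q$ from LEARN at $(x,y,hb,p(\cdot|b),q)$, with max alone active;
   - obtain $\ell(b,\cdot)$ from SCAN at $(x,y^+,hb,p(\cdot|b),\bar q)$.

**ESTIMATE** writes each pending tuple of min as $(b,a)$, where $a$ is its last action. It starts from $\ell=0$.

1. For each $b$ and each $i\ge1$ with $\delta_i\ge\delta$, do the following with probability $\delta_i^2$.
   - For every $a'\in A_{\delta_i}$, run VALUE at accuracy $\delta_i$, with $(b,a')$ added to $h$. Let $v_i(a)$ be the result at the rounding of $a$.
   - Compute $v_{i-1}$ in the same way, with $v_0=0$.
   - Add $\delta_i^{-2}(v_i(a)-v_{i-1}(a))$ to $\ell(b,a)$ for all $a$.
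2. Clip $\ell$ to $[-1/\delta,1/\delta]$ and return it.

All blocks used here are defined. Indeed, if a player has a pending move in a reduced position, the opponent's next move is real and does not see that player's next move.

**Lemma 3.3.**

*(i) VALUE returns $v$ with $\|v-V_A\|_2=\tilde O(\delta)$.*

*(ii) With min alone active, LEARN returns $\bar p$ with $\mathbb E\,V(x^+,y,h,\bar p,q)\le V(x,y,h,p,q)+\tilde O(\delta)$.*

*(iii) SCAN returns $\ell$ with $|\ell(z)|\le1/\delta$ and $\mathbb E\,\ell(z)^2=\tilde O(1)$. For every law $p'$ on the support of $p$,*
$$\langle\mathbb E\ell,p'\rangle\le V(x,y,h,p',q)+\tilde O(\delta),\qquad \langle\mathbb E\ell,p\rangle\ge V(x,y,h,p,q)-\tilde O(\delta).$$

*Proof.* We use induction on the number of uncommitted real moves, proving (i) and (ii) before (iii). When no real move remains, (i) is trivial.

Consider LEARN with min active. Condition on the thinning and fix an extension $p^*$ of $\hat p$. Averaging (1) over $z\sim\hat p$ gives
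$$\frac1T\sum_n\langle\ell_n,p_n-p^*\rangle\le\delta+\frac\delta T\sum_n\langle\ell_n^2,p_n\rangle .$$
By (iii), each term $\langle\ell_n^2,p_n\rangle$ lies in $[0,\delta^{-2}]$ and has conditional mean $\tilde O(1)$. Its conditional variance is therefore $\tilde O(\delta^{-2})$, and the right side has norm $\tilde O(\delta)$.

Replacing $\ell_n$ by its conditional mean changes the averages of $\langle\ell_n,p_n\rangle$ and $\langle\ell_n,p^*\rangle$ by martingale averages of norm $\tilde O(\delta)$. Let $V_n$ be the value of the position in round $n$, and let $V_n^*$ be its value with $p^*$ in place of $p_n$. By (iii), there is an error $E$ with $\|E\|_2=\tilde O(\delta)$ such that
$$\frac1T\sum_nV_n\le\frac1T\sum_nV_n^*+E,\qquad \Big|\frac1T\sum_n\big(\langle\ell_n,p_n\rangle-V_n\big)\Big|\le E. \tag{3}$$

Choose $p^*$ optimal in Lemma 3.1(c). Then (ii) follows from convexity, (3) and Lemma 3.2.

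For (i), the active players have nothing to thin, and $V_n^*\le V$. If max is inactive, then $V_n\ge V$. If he is active, his version of (3) bounds the average of the $V_n$ from below. In both cases that average is within $\tilde O(\delta)$ of $V$ in norm, and so is the output.

For (iii), consider ESTIMATE first. By (i) and the definition of a net, $v_i(a)$ is within $\tilde O(\delta_i)$ in norm of the value $V_A$ after $(b,a)$. Each level therefore contributes a term of norm $\tilde O(1)$ to $\ell(b,a)$. The means telescope to $V_A\pm\tilde O(\delta)$. Clipping changes the mean by at most $\delta$ times the second moment, which is $\tilde O(\delta)$.

In step 3 of SCAN, $\bar q$ extends a thinned law $\hat q$ of mean $q$. For every law $p''$, Lemma 3.1(c) and (a) give
$$\mathbb E\,V(x,y^+,hb,p'',\bar q)\le\mathbb E\,V(x,y,hb,p'',\hat q)\le V(x,y,hb,p'',q).$$
For $p''=p(\cdot|b)$, statement (ii) for max gives the reverse inequality between the outer terms, up to $\tilde O(\delta)$. Now apply (iii) to the recursive calls, and average over $b$ and the draw in step 1 by Lemma 3.1(b). ∎

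### 3.3 Complexity analysis

Define $\Phi_{x,y}$ like $\Phi$, using only schedules whose searched, claim and challenge moves are all uncommitted at $(x,y)$.

**Lemma 3.4.** *Let $x\preceq x'$ and $y\preceq y'$. Then $\Phi_{x,y}\ge\Phi_{x',y'}$. Moreover:*

*(a) if $x'$ and $y'$ see $x$, then $\Phi_{x,y}\ge N\Phi_{x',y'}$;*

*(b) if $x\parallel y$ are real, and $x'$ and $y'$ both see a move $a$ that exactly one of $x,y$ sees, then $\Phi_{x,y}\ge M\Phi_{x',y'}$.*

*Proof.* Every schedule for $(x',y')$ is one for $(x,y)$. For (a), put $x$ in front of it as a searched move. For (b), suppose by symmetry that $x$ sees $a$ and $y$ does not. Then $y\preceq a$ is impossible, so $a\in X$ and $a\parallel y$. Put $a$ in front as a sampled move, with challenge move $x$ and claim move $y$. ∎

**Theorem 3.5 (Complexity upper bound).** *At the initial position, VALUE has root mean square error $\tilde O(\delta)$ and makes $\tilde O(\beta_\delta\Phi(N_\delta,\delta^{-2}))$ evaluations in expectation.*

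*Proof.* Evaluate every $\Phi_{x,y}$ at $(N_\delta,T)$. We show by induction that each call of VALUE or LEARN at $(x,y)$ costs $\tilde O(\beta_\delta\Phi_{x,y})$. This is clear when no real move remains. Otherwise, by symmetry, it suffices to bound the $T$ scans of min.

Let $y_0,\dots,y_L$ be the successive next moves of max in the recursion of one scan. Thus $y_L$ is the first of them that sees the whole block of $x$. Suppose that $y_j$ sees $t_j$ thinned batches and $c_j$ moves of the block. The scan visits at most $n_j=T^{t_j}N_\delta^{c_j}$ tuples of their values. Let $x_j$ be the move $c_j$ places after $x$. We claim that
$$\Phi_{x,y}\ge n_j\,\Phi_{x_j,y_j}. \tag{4}$$

For each of the $t_j$ batches, let $y'$ be the first move of $Y$ that sees it, and let $y''\succeq y$ be the preceding move. Then $x\parallel y''$, so Lemma 3.4(b) gives $\Phi_{x,y''}\ge T\Phi_{x,y'}$. Different batches have different moves $y'$, hence $\Phi_{x,y}\ge T^{t_j}\Phi_{x,y_j}$. Applying Lemma 3.4(a) $c_j$ times gives (4).

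*Calls of LEARN.* Let $j<L$. Then $x\parallel y$, the move $x_j$ belongs to the block, and $x_j\parallel y_j$. Let $a$ be the first move of $Y$ that $x$ does not see.

At the position $(x,y)$, max either has pending moves or is active too. In the first case $a\prec y\preceq y_j$, and in the second $a\preceq y\prec y_j$. So $y_j$ sees $a$, while $x_j$ does not. By maximality of the block, $x^+$ sees $a$. Lemma 3.4(b) and (4) now give
$$\Phi_{x,y}\ge T\,n_j\,\Phi_{x^+,y_j}.$$
This pays for the at most $Tn_j$ calls of LEARN at $(x^+,y_j)$.

*Calls of VALUE.* In one scan, ESTIMATE treats at most $n_L/N_\delta$ tuples $b$ in total. By induction and (2), each has expected cost
$$\sum_i\tilde O\big(\delta_i^2N_{\delta_i}\beta_{\delta_i}\Phi_{x^+,y_L}\big)=\tilde O\big(\delta^2N_\delta\beta_\delta\Phi_{x^+,y_L}\big).$$
Over $T$ scans the total is $\tilde O(\beta_\delta n_L\Phi_{x^+,y_L})$. Since $x_L=x^+$, inequality (4) completes the induction.

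Finally, $T=\tilde O(\delta^{-2})$, and the error bound is Lemma 3.3(i). ∎

To reach accuracy $\epsilon$, take $\delta$ smaller than $\epsilon$ by a polylogarithmic factor. Stopping at a constant multiple of the expected cost gives a worst-case bound, by Markov's inequality.

## 4 LOWER BOUNDS FOR FINITE GAMES

Fix $m\in(0,1)$ and a large power of two $B$, and put $\eta=1/\log_2B$. Let $N\to\infty$ through powers of two, and let $M=N^m$. Let $r$ be the largest integer such that $J:=2(2B)^r\le M$. Then $J=MN^{-o(1)}$, and the $r$-th power of any absolute constant is $N^{O(\eta)}$. Constants in $O(\eta)$ depend only on $k$.

Fix a schedule. We may take each $u_i$ to be the *first* move of its owner that sees $a_1,\dots,a_i$. This move lies between $a_i$ and the original challenge move, so it is still blind to $g_i$.

### 4.1 A hard formula

By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^B$ of dimension $B/2$ whose dual has minimum distance greater than $B/10$. The balls of radius $B/10$ around its words do not cover $\mathbb F_2^B$. Hence some word $e$ is at distance $\Delta\ge B/10$ from $\mathcal C$.

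For a word $\omega$, let $S_\omega=\{(i,\omega_i):i\le B\}$. For $w\in\mathbb R^{[B]\times\{0,1\}}$, define
$$\varphi_\omega(w)=1-\frac1\Delta\Big(B-\sum_{\nu\in S_\omega}w_\nu\Big),\qquad \Gamma(w)=\max_{\omega\in\mathcal C}\varphi_\omega(w).$$
On the indicator vector of $S_{\omega'}$, the function $\Gamma$ equals $1$ if $\omega'\in\mathcal C$ and $0$ if $\omega'\in e+\mathcal C$. We regard $\Gamma$ as a partial Boolean gate on these inputs. Any $\lfloor B/10\rfloor$ coordinates of a uniform word from either coset are uniform, so $R(\Gamma)\ge B/10$.

Build a formula $F$ with one *layer* for each move of the schedule, with $a_1$ on top:

- a searched layer is an OR of $N$ inputs;
- a sampled layer is a complete tree of $\Gamma$ gates of depth $r$, which has $(2B)^r$ leaves and at most $J$ nodes.

The inputs of a layer are the outputs of disjoint copies of the next layer, negated if the two moves have different owners. An *address* selects one input in each preceding layer, and so identifies a copy of a layer or an input bit of $F$. We consider only inputs on which every gate is defined. Applying Theorem 2.6 at each level of gates gives
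$$R(F)\ge N^{c-O(\eta)}M^t. \tag{5}$$

### 4.2 From the formula to a game

An action has a *main part* in $\{0,\dots,N-1\}$ and the following labels:

- a depth in $\{0,\dots,r\}$;
- a sign $\xi=\pm1$;
- for each layer in which the move is the challenge move, an element of $\mathcal C\cup\{\text{pass}\}$.

There are $N^{1+o(1)}$ actions. The main part of a searched move selects an input of its layer. The main part of a sampled move, reduced modulo $(2B)^r$, selects a leaf. A play thus determines an address at every layer.

Identify the nodes $\nu$ of the tree with distinct columns of a $J\times J$ Hadamard matrix $(\chi_j(\nu))$. Draw independent uniform signs $\sigma_\nu$, which become part of the game, and put $K=\ln N$. In a sampled layer $i$, let $j$ be the main part of $g_i$ modulo $J$ and let $\xi$ be its sign. The *claim* is the table
$$\hat w(\nu)=K\sqrt J\;\xi\,\sigma_\nu\,\chi_j(\nu).$$

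We define payoffs $\Pi_i$ to the owner of $a_i$, from the bottom up. Let $\Pi'_{i+1}$ be $\Pi_{i+1}$ if $a_i$ and $a_{i+1}$ have the same owner, and $1-\Pi_{i+1}$ otherwise. Below the last layer, it is the addressed input bit.

For a searched layer, put $\Pi_i=\Pi'_{i+1}$. For a sampled layer, let $\tau$ be the depth label of $a_i$, let $\nu$ be the ancestor at depth $\tau$ of the selected leaf, and let $\omega$ be the challenge label of $u_i$. Put
$$\Pi_i=\hat w(\text{root})+(r+1)\Big(\frac{2B}\Delta\Big)^{\tau}Z,\qquad
Z=\begin{cases}0&\omega=\text{pass},\\ \varphi_\omega\big(\hat w(\text{children of }\nu)\big)-\hat w(\nu)&\omega\in\mathcal C,\ \tau<r,\\ \Pi'_{i+1}-\hat w(\nu)&\omega\in\mathcal C,\ \tau=r.\end{cases}$$
The owner of $a_1$ maximizes $\Pi_1$, and the opponent minimizes it.

The multipliers are at most $(r+1)20^r=N^{O(\eta)}$, and claims are never multiplied by one another. Hence
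$$\Pi_1=\Pi^{\rm known}+\Pi^{\rm input},\qquad|\Pi^{\rm known}|\le\sqrt M\,N^{O(\eta)},\qquad|\Pi^{\rm input}|\le N^{O(\eta)}. \tag{6}$$
The first term depends only on the labels and on the main parts modulo $J$. The second reads one input bit of $F$.

**Lemma 4.1.** *For each input of $F$, with probability $1-o(1)$ over the signs $\sigma$, the value of the game is the output of $F$.*

*Proof.* In a copy of a sampled layer, let $w(\nu)\in\{0,1\}$ be the true value of node $\nu$. At each internal node fix a codeword $\omega_\nu$ attaining the maximum in $\Gamma$. The *proof tree* contains the root and, with each of its internal nodes $\nu$, the children in $S_{\omega_\nu}$.

The *honest* strategy of a player is as follows.

- At a searched move, select an input of largest value.
- At any other move, draw the main part and the depth uniformly and independently.
- As $u_i$, pass unless $\nu$ is in the proof tree. In that case play $\omega_\nu$, or a fixed codeword if $\nu$ is a leaf.
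- As $g_i$, given $j$, draw $\xi$ with mean $(K\sqrt J)^{-1}\sum_\nu\chi_j(\nu)\sigma_\nu w(\nu)$.

Each move sees the address it needs. A claim move is never searched, because it sees the earlier moves of the schedule and is blind to $a_i$. By Hoeffding's inequality and a union bound over the $N^{O(1)}$ addresses and rows, all the prescribed means lie in $[-1,1]$ with probability $1-o(1)$. By orthogonality, an honest claim then has mean $w$.

Fix an honest player and a pure strategy of the opponent. Let $\mathcal F_i$ be generated by the main parts of $a_1,\dots,a_{i-1}$, together with the depth and challenge labels used in the sampled layers above layer $i$. We prove by downward induction that $\mathbb E[\Pi_i\mid\mathcal F_i]$ is at least the output of the addressed copy of layer $i$ if its owner is honest, and at most that output otherwise. For a searched layer the inductive step is immediate.

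Let layer $i$ be sampled, and let $o$ be whichever of $u_i,g_i$ belongs to the dishonest player. It sees $a_1,\dots,a_{i-1}$. Since challenge moves were chosen as early as possible, the dishonest player's challenge moves in the layers above are $\preceq o$. The honest player's challenges in those layers are functions of the actions of $a_1,\dots,a_{i-1}$. Thus $\mathcal F_i$ is determined by the actions of the moves $\preceq o$. These actions are independent of the coins tossed at any honest move blind to $o$.

*Suppose that $g_i$ is honest.* Then $o=u_i$, and the same actions determine $\mathcal F_{i+1}$. So $\mathbb E[\hat w\mid\mathcal F_{i+1}]=w$. The definition of $\Gamma$ at internal nodes, and the inductive hypothesis at leaves, give $\mathbb E[Z\mid\mathcal F_{i+1}]\le0$. Hence $\mathbb E[\Pi_i\mid\mathcal F_i]\le w(\text{root})$.

*Suppose that $a_i$ is honest.* The coefficient of $\Pi'_{i+1}$ is nonnegative and $\mathcal F_{i+1}$-measurable. By induction, replacing $\Pi'_{i+1}$ by $w(\nu)$ can only lower the expectation. Here $o=g_i$, so given $\mathcal F_i$ and $\hat w$, each node of depth $\tau$ is selected with probability $(r+1)^{-1}(2B)^{-\tau}$. Averaging over that selection gives
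$$\hat w(\text{root})+\sum_{\nu\ \rm internal}\Delta^{-{\rm depth}(\nu)}\Big[\varphi_{\omega_\nu}\big(\hat w(\text{children of }\nu)\big)-\hat w(\nu)\Big]+\sum_{\nu\ \rm leaf}\Delta^{-r}\big[w(\nu)-\hat w(\nu)\big], \tag{7}$$
with both sums over the proof tree. Each $\varphi_\omega$ has coefficient $1/\Delta$ on the children in $S_\omega$, so every coordinate of $\hat w$ cancels. Substituting $\hat w=w$ sh\-ows that (7) equals $w(\text{root})$. ∎

### 4.3 The exact exponent

One further factor $M$ comes from making the input bits harder to read.

**Lemma 4.2.** *Suppose that the pattern has a blind pair, that the schedule attains $\Phi(N,M)$, and that $\eta$ is small enough in terms of $m$ and $k$. The construction can be modified so that*
$$R(F)\ge M\,\Phi(N,M)\,N^{-O(\eta)}$$
*and, for each input, the value is within $1/4$ of the output of $F$ with probability $1-o(1)$. There are still $N^{1+o(1)}$ actions, payoffs are bounded by $\sqrt M N^{O(\eta)}$, and each payoff reads one input bit.*

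*Proof.* Suppose first that the schedule has a sampled move. Let $a_i$ be the last one, let $P$ be its owner, and put $g=g_i$. The later moves of the schedule form a chain. Those that do not see $g$ form an initial segment $a_{i+1},\dots,a_{i'}$, possibly empty. They belong to $P$, since an opposing move that sees $a_i$ comes after $g$.

Insert below layer $i'$ a gap-majority layer with $G^2$ inputs, regarded as owned by $P$. Here $G$ is a power of two with $G^2\le J$. For each address $h$ of this layer, independently draw a uniform map $\psi_h$ from the $J$ rows onto the $G^2$ inputs, among the maps with fibers of equal size. The selected input is $\psi_h(j)$, where $j$ is the row chosen by $g$. The payoff of the layer is $\frac12+G(\Pi'-\frac12)$, where $\Pi'$ is the continuation payoff to $P$.

All layers below it are searched and see $g$. Honest play in them therefore guarantees the selected bit surely.

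If $P$'s opponent is honest, then $j$ is uniform and independent of $\mathcal F_{i+1}$ and of the actions of $a_{i+1},\dots,a_{i'}$. The mean of the selected bit is $\frac12\pm\frac1{2G}$. His guarantee is therefore exactly the output of the gap-majority gate, and his side of Lemma 4.1 is unchanged.

If $P$ is honest, then from a leaf $\nu$ of layer $i$ she reaches an address $h(\nu)$ that does not depend on the maps $\psi$. She is sure to obtain
$$\Pi'_{i+1}\ge w(\nu)+\zeta(h(\nu),j).$$
For fixed $j$, the errors $\zeta(h,j)$ are independent and centered over the draw of the maps, and each ranges in an interval of length $G$. They add $\Delta^{-r}\sum_\nu\zeta(h(\nu),j)$ to (7), the sum being over the $B^r$ leaves of the proof tree.

By Hoeffding's inequality, with probability $1-o(1)$ this term is bounded in absolute value, for all addresses and all $j$, by
$$KG\Delta^{-r}B^{r/2}\le GM^{-1/2}N^{O(\eta)}.$$
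The layers above multiply the error by at most $N^{O(\eta)}$. Some $G=\sqrt MN^{-O(\eta)}$ therefore makes it at most $1/4$. By Theorem 2.6, the new layer multiplies the bound (5) by $\Omega(G^2)$.

Suppose now that no move is sampled. The schedule is then a longest chain. Some move $g$ lies outside it, and by maximality $g$ is blind to some $a_i$. For the first such $i$, the move $g$ sees $a_1,\dots,a_{i-1}$.

Regard $a_i$ as two consecutive moves $a'\prec a''$, each related to all other moves as $a_i$ was. Give their main parts $J$ and $N/J$ values, respectively. Mark $a'$ as sampled, with claim move $g$ and challenge move $a''$, and mark $a''$ as searched. Together they contribute $N^{1-O(\eta)}$ to (5), and the first case applies. Merging them back into one move preserves the value. ∎

**Theorem 4.3 (Exact query exponent).** *Fix a delay pattern with at least one blind pair, and fix $\theta\in(0,1/2]$. For $\epsilon=N^{-\theta}$, as $N\to\infty$,*
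$$Q(N,\epsilon)=\epsilon^{-2}\,\Phi(N,\epsilon^{-2})\,N^{o(1)}.$$

*Proof.* The upper bound is Theorem 3.5 with $A_\delta=A$ and $\beta_\delta=\delta^{-2}$.

For the lower bound, fix $0<m<2\theta$. Apply Lemma 4.2 with a size parameter $N^{1-o(1)}$ small enough that the actions fit, and duplicate actions to obtain exactly $N$. Rescale the payoffs affinely into $[0,1]$. The values for the two outputs of $F$ are then separated by at least $N^{-m/2-O(\eta)}$, which exceeds $2\epsilon$ when $\eta$ is small.

An algorithm for the value thus computes $F$ with error at most $1/3+o(1)$, using one input query per evaluation. A constant number of repetitions reduces the error to $1/3$. Hence $Q(N,\epsilon)\ge N^m\Phi(N,N^m)N^{-O(\eta)}$. Let $\eta\to0$ and then $m\to2\theta$. ∎

## 5 α-HÖLDER GAMES

In a Hölder game, a payoff of large amplitude can only depend on coarse features of the actions. This limits the size of a claim.

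**Theorem 5.1.** *Fix a delay pattern, $d\ge1$, $\alpha\in(0,1]$, $C_0\ge1$ and $\kappa\ge0$. Put*
$$s=d/\alpha,\qquad C=C_0\epsilon^{-\kappa},\qquad N=(C/\epsilon)^s,\qquad M=\min\{\epsilon^{-2},N^{2/(s+2)}\}.$$
*As $\epsilon\to0$,*
$$\Phi(N,M)\,N^{-o(1)}\ \le\ Q_\alpha(C,\epsilon)\ \le\ \epsilon^{-\max(0,2-s)}\,\Phi(N,\epsilon^{-2})\,N^{o(1)}.$$
*For $s\ge2$, the bounds match if $\kappa s\ge2$, or if $\Phi(N,\epsilon^{-2})$ is attained without sampled moves.*

*Proof.* For the upper bound, restrict play to a grid that is an $\epsilon/2$-net, using Lemma 2.3. This grid has $\delta$-nets with $N_\delta$ a constant multiple of $(C/\delta)^s$. Condition (2) holds with $\beta_\delta=\delta^{-\max(0,2-s)}$, so Theorem 3.5 applies.

For the lower bound, write $M=N^{m+o(1)}$, where $m\in(0,1)$ is fixed. Fix a small $\gamma>0$. Use the game of Section 4.2 with a power of two $N'=\Theta(N^{1-\gamma})$, with $M'=(N')^m$, and with $\eta$ much smaller than $\gamma$. Multiply its payoff by $3\epsilon$.

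Group the actions by their labels and their main part modulo $J$. Give each group its own subcube of $[0,1]^d$, and place its actions on a grid in the middle half of that subcube. Call the resulting set $A'$. Distinct actions are at distance at least $(N')^{-1/d}N^{-o(1)}$. Actions of different groups are at distance at least $(M')^{-1/d}N^{-o(1)}$.

By (6), the scaled known term has magnitude at most $\epsilon\sqrt{M'}N^{O(\eta)}=o(1)$. Its Hölder constant on $(A')^k$ is at most
$$\epsilon\,(M')^{1/2+1/s}N^{O(\eta)}=o(C),$$
because $M^{1/2+1/s}\le N^{1/s}=C/\epsilon$. Extend it to the whole domain with the same bounds, by McShane extension and truncation.

Extend the input term by disjoint cone-shaped bumps around the points of $(A')^k$. Its magnitude is $o(1)$ and its Hölder constant is at most $\epsilon(N')^{1/s}N^{O(\eta)}=o(C)$. Each evaluation still reads at most one input bit.

Let $f_0$ be the sum of the two extensions, signed as a payoff to max. Let $\lambda=o(1)$ bound its magnitude and let $C'=o(C)$ bound its Hölder constant, uniformly over inputs. Define
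$$\operatorname{pen}(z)=\min\{2\lambda,\ C'\operatorname{dist}(z,A')^\alpha\},\qquad f=\tfrac12+f_0+\sum_{a\in X}\operatorname{pen}(z_a)-\sum_{a\in Y}\operatorname{pen}(z_a).$$
For small $\epsilon$, this payoff lies in $[0,1]$ and has Hölder constant at most $C$.

A player can play optimally on $A'$ while rounding the opponent's actions to their nearest points. The opponent's penalties cover any resulting change in $f_0$. By Lemma 4.1, the value is therefore $\frac12\pm3\epsilon F$ with probability $1-o(1)$, the sign being fixed by the owner of $a_1$. Apply (5), and let $\eta\to0$ and then $\gamma\to0$.

Finally, $\kappa s\ge2$ implies $M=\epsilon^{-2}$, and a schedule without sampled moves has the same weight in both bounds. ∎

**Remark 5.2.** A $d$-dimensional simplex is bi-Lipschitz equivalent to the cube. The same exponents therefore hold for the simplex action sets considered in [5].

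## 6 EXAMPLES

### 6.1 Standard patterns

**Lemma 6.1.** *Let $1\le M\le N$.*

*(a) For $\mathsf L(k)$ with $k\ge3$, $\ \Phi(N,M)=\max_{2\le c\le(k+1)/2}N^cM^{k+1-2c}$, the maximum being over integers.*

*(b) For $\mathsf S(H,0)$, $\ \Phi(N,M)=N^H$.*

*(c) For $\mathsf S(H,D)$ with $D\ge1$, $\ \max\{N^H,M^{2(H-D-1)}\}\le\Phi(N,M)\le\max(N,M^2)^H$.*

*Proof.* A schedule that ends with a sampled move can be extended by searching its challenge move. A sampled first move can be marked as searched. We may thus assume that both ends are searched.

(a) Only consecutive moves are blind to each other. A sampled move $a$ must therefore have claim move $a+1$ and challenge move $a+2$. The rules then say exactly that each sampled move exceeds its predecessor in the schedule by at least 1, and each searched move by at least 2. This gives $1+2(c-1)+t\le k$. Equality is attainable for each $c$ in the stated range.

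(b) No move is blind to two others, so none can be sampled. A longest chain has $H$ moves.

(c) Searching $X$ gives $N^H$. For the other lower bound, sample $x_1,y_1,x_2,y_2,\dots$ through round $H-D-1$, with subscripts denoting rounds. The claim and challenge moves of $x_a$ are $y_{a+D}$ and $x_{a+D}$. Those of $y_a$ are $x_{a+D}$ and $y_{a+D+1}$.

For the upper bound, extend the rounds indefinitely. Let $i$ and $j$ be the first rounds in which min and max, respectively, see all moves listed so far. Initially $i=j=1$, and always $|i-j|\le D$. A searched move raises both numbers, and a sampled move raises at least one. The first move raises $i+j$ by at least $D+2$. After the last move, $i+j\le2H+2+D$. Hence $2c+t\le2H$. ∎

### 6.2 Comparison with the state of the art

*Finite games.* For $H\ge2$, Theorem 4.3 and Lemma 6.1(a) give
$$Q(N,\epsilon)=N^2\epsilon^{-4}\max(N,\epsilon^{-4})^{H-2}\,N^{o(1)}\quad\text{on }\mathsf L(2H).$$
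The general bounds of [2, 6], which only need sampled plays, give $\tilde O(N^{2H-1}\epsilon^{-2})$ on this pattern. With evaluation access, the true cost is $N^{H+o(1)}\epsilon^{-4}$ for $\theta\le1/4$. Beyond that threshold, each additional move multiplies it by $\epsilon^{-2}$. At $\theta=1/2$, it reaches $N^{2H-o(1)}$, essentially the size of the tree.

The same transition occurs under every positive common delay. On $\mathsf S(H,D)$, the exponent of $N$ is $H+2\theta$ for $\theta\le1/4$. For $D\ge1$ and $1/4<\theta\le1/2$, it is $4\theta H+O(D)$, with an absolute implied constant. For $D=0$, it remains $H+2\theta$.

*Hölder games with fixed $C$.* A uniform grid on a $k$-move game costs $\epsilon^{-ks}$ evaluations. Theorem 5.1 gives three comparisons.

- For $s\ge4$, the pattern $\mathsf S(H,D)$ costs $\epsilon^{-Hs+o(1)}$ for every $D$. This is the square root of the grid cost.
- For $s\ge4$ and $H\ge2$, the exponent of $1/\epsilon$ for $\mathsf L(2H)$ lies between $Hs+2-\frac4{s+2}$ and $Hs+2$. It strictly exceeds the exponent $Hs$ of a longest chain.
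- For Lipschitz payoffs on the unit interval and $k\ge3$, the pattern $\mathsf L(k)$ needs at least $\epsilon^{-2k/3+o(1)}$ evaluations. For even $k$, simultaneous play without delay needs at most $\epsilon^{-k/2-1-o(1)}$.

## 7 DISCUSSION

The results count evaluations for estimating the value. They do not bound running time or produce complete strategies, and the hidden logarithmic factors grow quickly with $k$. The guarantee is probabilistic, whereas BiDOO gives deterministic bounds.

The finite-game exponent is settled for $0<\theta\le1/2$, but the Hölder exponent is not settled in general. For fixed $C$ and $s\ge2$, a sampled move contributes $2s/(s+2)$ to the lower exponent and $2$ to the upper one. Reducing the number of recursive calls in LEARN might close this gap.

Smaller accuracies, chance moves and observations that arrive out of order are not covered. In the last case a visible move can signal an earlier hidden one, and the counting argument of Lemma 3.2 no longer applies.

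## 8 CONCLUSION

For every fixed pattern of in-order delays without chance moves, schedules determine the query exponent of finite zero-sum games at accuracies $N^{-\theta}$, $0<\theta\le1/2$. Each searched move costs a factor $N$ and each sampled move a factor $\epsilon^{-2}$, with one further factor $\epsilon^{-2}$ unless information is perfect. The same schedules bound the cost of $\alpha$-Hölder games from both sides, and determine it under the conditions of Theorem 5.1.

## REFERENCES

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1), 2009.

[2] Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

[3] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

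[4] S. Chakraborty, C. Kayal, R. Mittal, M. Paraashar, S. Sanyal, and N. Saurabh. On the composition of randomized query complexity and approximate degree. *APPROX/RANDOM*, 2023. arXiv:2307.03900.

[5] A. Delage, O. Buffet, and J. Dibangoye. Global min-max computation for α-Hölder zero-sum games. *GAIW*, 2023. hal-04382817.

[6] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

[7] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

[8] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[9] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2), 1995.

[10] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

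[11] G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, 187, 2021.

[12] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[13] G. Rothblum, S. Vadhan, and A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. *STOC*, 2013.

[14] A. Saffidine, H. Finnsson, and M. Buro. Alpha-beta pruning for games with simultaneous moves. *AAAI*, 2012.

[15] M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[16] H. Scarf and L. Shapley. Games with partial information. *Contributions to the Theory of Games III*, 1957.

[17] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. *Continuous Optimization*, Springer, 2005.

[18] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

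[19] A. Wiggers, F. Oliehoek, and D. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. *ECAI*, 2016.

[20] B. H. Zhang and T. Sandholm. Finding and certifying (near-)optimal strategies in black-box extensive-form games. *AAAI*, 2021.
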